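\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HG}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\med}{\operatorname{med}}
\biboptions{comma,round}

\begin{document}

\begin{frontmatter}
\title{Testing a Normal Mean with Unknown Covariance under Contamination: The Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, the smallest Mahalanobis distance at which a multivariate normal mean can be distinguished from zero when the covariance matrix is unknown and a fraction $\epsilon$ of the data is contaminated. We do so both for Huber's gross-error model and for arbitrary fixed outliers. The nuisance covariance, which costs nothing in the influence function theory, changes the minimax rate by a polynomial factor. When the dimension is proportional to the sample size $n$ and $\epsilon\ge n^{-1/4}$, the squared distance $\epsilon^{3/2}$ needed with a known covariance becomes $\epsilon^{4/3}$ in the first model and $\epsilon^{5/4}$ in the second. Tests attaining the rates are constructed.
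\end{abstract}
\end{frontmatter}

\section{Introduction}

Most hypotheses met in practice leave some parameters unspecified. The most familiar one fixes a normal mean and says nothing about the variance. Its likelihood ratio tests, those of Student and \cite{Hot}, can be ruined by a few outliers, and many robust replacements have been proposed \citep{Wang,HR,Wil}. To judge them one needs to know how much power a robust test can have at all, and how much of it is lost to the nuisance parameter.

\cite{GB} built tests of composite hypotheses from the $S$-divergences and studied their level and power under contamination of order $n^{-1/2}$. For the univariate normal mean they found the same asymptotic and influence properties whether or not the variance is known. Other results point in the same direction. For clean data in dimension $d\le n/2$, Hotelling's test has the separation rate of the $\chi^2$ test. Under contamination, the mean can be estimated at the optimal rate without knowing the covariance \citep{CGR}. For robust \emph{testing} in high dimension, however, the sharp results known to us take the covariance as given. \cite{DKS} showed that contamination makes this problem much harder, \cite{CHLLN} found its minimax rates, and \cite{LN} treat constrained means.

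In the present paper we find the minimax rates when the covariance is unknown. They agree with the known-covariance rate in the regime of \cite{GB}, but are polynomially worse when both the dimension and the contamination are larger. They also show that independent, identically distributed outliers are strictly less harmful than fixed ones.

Several ideas are borrowed. \cite{CHLLN} already filter subsets with unusual inner products, examine projections on the sample mean, and use correlated Gaussian outliers in lower bounds. Fourth moments replace second moments under an unknown variance in \cite{CV}. Matching mixtures at low frequencies follows \cite{CJ}, and matching Poisson mixtures by polynomial duality follows \cite{WY}. To keep the presentation short, all proofs are collected in the appendices.

\section{The Robust Hotelling Problem}

\subsection{Definition and Contamination Models}

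We observe $X_1,\ldots,X_n\in\mathbb R^d$. The clean observations are independent $N(\mu,\Sigma)$ vectors, where $\Sigma$ is an arbitrary positive definite matrix. We consider two models.
\begin{itemize}
\item[(H)] \emph{Gross errors} \citep{Hub}. The $X_i$ are i.i.d.\ from $(1-\epsilon)N(\mu,\Sigma)+\epsilon Q$, with $Q$ arbitrary.
\item[(F)] \emph{Fixed outliers}. At most $\epsilon n$ of the $X_i$, at unknown positions, are arbitrary non-random vectors. The others are clean.
\end{itemize}
The contamination may depend on $\mu$ and $\Sigma$. Model (F) is also called oblivious contamination. With $\Delta^2=\mu^T\Sigma^{-1}\mu$, we test
\[
H_0:\mu=0\qquad\mbox{against}\qquad H_1:\Delta\ge\rho .
\]
For $M\in\{H,F\}$, let $\mathcal R_M(\rho)$ be the infimum, over all randomized tests, of the maximal type I error plus the maximal type II error. Both maxima include $\Sigma$ and the contamination. Tests may depend on $\epsilon$.

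\subsection{Minimax Separation Rates}

Put $h=d/n$, $\omega_H=\epsilon+(n\epsilon)^{-1/2}$ and $\omega_F=\epsilon+(n\epsilon^2)^{-1/2}$. Define
\begin{equation}\label{rate}
\rho_M^2=\frac{\sqrt d}{n}+\epsilon^2+\epsilon\sqrt h\;t_M,
\end{equation}
where
\[
t_H=\min\{\sqrt h,\ (\sqrt h\,\omega_H)^{1/3}\},\qquad
t_F=\min\{\sqrt h,\ \omega_F^{1/4}\}.
\]

\begin{theorem}\label{main}
There are absolute constants $C,\epsilon_0>0$ with the following property. For $M\in\{H,F\}$, uniformly over $1\le d\le n/C$ and $0<\epsilon\le\epsilon_0$, as $n\to\infty$,
\[
\mathcal R_M\big(\rho_M\log^{C}n\big)\to0
\qquad\mbox{and}\qquad
\mathcal R_M\big(\rho_M\log^{-C}n\big)\to1 .
\]
\end{theorem}

For comparison, suppose that $\Sigma$ is known. \cite{CHLLN} showed that, up to logarithmic factors and for $\epsilon\ll\rho\le1$, model (F) requires the sample size
\[
\frac{\sqrt d}{\rho^2}+\frac{d\epsilon^3}{\rho^4}
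+\min\Big\{\frac{(d\epsilon)^{2/3}}{\rho^{8/3}},\ \frac{d\epsilon}{\rho^2}\Big\},
\]
and that the first two terms are necessary in model (H) as well. Solving for $\rho$ gives (\ref{rate}) with $t_M$ replaced by $t_0=\min\{\sqrt h,\omega_F^{1/2}\}$. We use their result only for comparison.

Theorem \ref{main} combines Theorems \ref{upper} and \ref{lower} below. Because of its logarithmic factors, it identifies the rates when $\epsilon$ is a negative power of $n$ and says nothing about constants at a fixed $\epsilon$. It does not cover $d<n<Cd$. Our tests search over subsets and are not claimed to run in polynomial time.

Throughout, $a\lesssim b$ means $a\le b\log^c n$ for an absolute constant $c$ and all large $n$, and $\ell$ is a sufficiently large fixed power of $\log n$. ``With high probability'' (w.h.p.) means with probability tending to one uniformly. A family of vectors is identified with the matrix having them as rows. We write $\|\cdot\|$ for the operator norm of a matrix or the total variation norm of a measure, and $P_V$ for the orthogonal projection on $V$.

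\section{The Screened Mean Test (SMT) for the Composite Hypothesis}

\subsection{Standardization and Screening}

Raising $\epsilon$ to $n^{-1/2}$ enlarges both models and at most triples (\ref{rate}), so let $\epsilon\ge n^{-1/2}$. Put $k=\lceil2\epsilon n\rceil$. Permute the data at random and divide them into four parts of size $n_1=\lfloor n/4\rfloor$. All choices below are made by fixed rules from the quantities that define them. If a choice is impossible, we accept $H_0$.

\emph{Standardization.} From the first part compute
$\hat\sigma(v)=\med_i|\ip{v}{X_{2i}-X_{2i-1}}|/\sqrt2$.
Reject if $|\med_i\ip{v}{X_i}|>2\hat\sigma(v)$ for some $v$. If $\epsilon>\log^{-2}n$, this is the whole test. Otherwise choose $\hat\Sigma$ with
$\hat\sigma(v)^2\le v^T\hat\Sigma v\le4\hat\sigma(v)^2$ for all $v$,
and multiply the other three parts by $(4\hat\Sigma)^{-1/2}$. Then replace by zero every observation with $|X_i|^2>d\log^2n$.

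Let $\HG(x)$ be the Gram matrix of a family $x$ with its diagonal set to zero. A family of at most $k$ vectors in a space of dimension $p$ is \emph{tame} if
\begin{equation}\label{tame}
\max_i|x_i|^2\le p\log^2n,\qquad \|\HG(x)\|\le\sqrt{k(p+k)}\,\log^2n .
\end{equation}
A tame family satisfies $\|x\|^2\lesssim p+k$.

\emph{The basic test on a subspace of dimension $p$.} Project the fourth part on the subspace and cut it into groups of size $L=\lceil\log n\rceil$. Let $U_i$ be the mean of group $i$. The differences between $U_i$ and the members of the group are its \emph{residuals}. Delete $k$ groups in such a way that every choice of one residual from each of at most $k$ remaining groups is tame. Form five blocks of equal size $m$ from the remaining groups, leaving out at most four groups, and let $\bar U_l$ be the average of the $U_i$ in block $l$. Reject if
\begin{equation}\label{basic}
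\ip{\bar U_1}{\bar U_2}>\ell\,r(p),\qquad
r(p)=\frac{\sqrt p}{n}+\epsilon^2+\epsilon^{3/2}\sqrt{\frac pn}.
\end{equation}
The screening sees only residuals, so it leaves the distribution of the clean group means unchanged.

When $t_M=\sqrt h$, the SMT is the standardization followed by the basic test on $\mathbb R^d$. Otherwise outliers that survive the screening may cancel the signal in (\ref{basic}), and the two models call for different remedies.

\subsection{The SMT under Fixed Outliers}

Let $t_F<\sqrt h$. We run the basic test on $\mathbb R^d$, and also reject if
\begin{equation}\label{four}
T_l=\frac1m\sum_{i\in\text{block }l}\ \prod_{l'\ne l}
\tanh\Big(\frac{\ip{U_i}{\bar U_{l'}}}{\sqrt h}\Big)>\ell\,\epsilon\omega_F
\qquad\mbox{for }l=1\mbox{ or }l=2 .
\end{equation}
This is a bounded measure of the kurtosis of the data in the direction of their mean.

\subsection{The SMT under Gross Errors}

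Let $t_H<\sqrt h$. A \emph{suspect subspace} of a sample is the span $V$ of at most $k$ of its points, called flagged, such that every family $x$ of at most $k$ unflagged points satisfies (\ref{tame}) with $p=d$ and also $\|xP_V\|^2\le k\log^2n$.

Choose a suspect subspace $V_0$ of the second part. Project the third part on $V_0^\perp$ and choose a suspect subspace $V_1$ of the result. We reject if the basic test rejects on $V_0+V_1$ or on $V_0^\perp$. Thus the points that look like outliers are used to suggest directions in which to look for the mean.

\begin{theorem}\label{upper}
In either model, under the conditions of Theorem \ref{main}, the SMT accepts w.h.p.\ when $\mu=0$ and rejects w.h.p.\ when $\Delta\ge\rho_M\log^Cn$.
\end{theorem}

\section{Limits to the Robustness of Any Test}

\begin{theorem}\label{lower}
In either model, under the conditions of Theorem \ref{main}, there are a mixture of sample distributions with $\mu=0$ and a mixture of sample distributions with $\Delta\ge\rho_M\log^{-C}n$ whose total variation distance tends to zero.
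\end{theorem}

The mechanism is as follows. We correlate $\mu$ with the outliers so that all the evidence lies in the projections of the data on their own mean. There the outliers look like clean points shifted by about $t$, and they hide a signal $\Delta^2$ of order $\epsilon t\sqrt h$. The shifts add $\epsilon t^2$ to the variance of the projections, which exposes them when $\Sigma$ is known. When $\Sigma$ is unknown, only a fourth cumulant of order $\epsilon t^4$ remains. Sampling error conceals a discrepancy of order $n^{-1/2}$, and outliers under the null can imitate one of order $\epsilon^2$. This leads to $t_F$.

In model (H) the same configuration is produced by a distribution $Q$ with finitely many atoms. Some outliers are then repeated, and so revealed. The need to disguise the repetitions leads to $t_H$.

\section{Example: Dimension Proportional to the Sample Size}

If $d$ is bounded, or $d\le\epsilon n$, or $\epsilon=O(n^{-1/2})$, the last term of (\ref{rate}) is dominated by the others. All three rates then agree, which extends the conclusion of \cite{GB} at the level of rates.

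Now let $d=\lfloor n/C\rfloor$ and $\epsilon=n^{-a}$ with $a>0$. The critical value of $\Delta^2$ is $n^{-b+o(1)}$, with $b$ as in Table \ref{tab}.

\begin{table}[h]
\centering
\caption{Critical squared Mahalanobis distance for $d\asymp n$ and $\epsilon=n^{-a}$}
\begin{tabular}{llll}\hline
Covariance & Model & Exponent $b$ & Rate for $a\le1/4$\\ \hline\hline
Known & (F) & $\min\{1/2,\ 3a/2,\ a/2+1/4\}$ & $\epsilon^{3/2}$\\
Unknown & (H) & $\min\{1/2,\ 4a/3,\ 5a/6+1/6\}$ & $\epsilon^{4/3}$\\
Unknown & (F) & $\min\{1/2,\ 5a/4,\ 3a/4+1/8\}$ & $\epsilon^{5/4}$\\ \hline
\end{tabular}\label{tab}
\end{table}

The first row is due to \cite{CHLLN}, and its rate is attainable in model (H) too. The nuisance covariance therefore has a polynomial price for every $a<1/2$ in model (F), and at least for $a<3/10$ in model (H). With an unknown covariance, the clean-data rate $n^{-1/2}$ of Hotelling's test can be kept with about $n^{3/5}$ gross errors, but with only about $n^{1/2}$ fixed outliers.

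\appendix

\section{Proof of Theorem \ref{upper}}

W.h.p.\ there are at most $k$ outliers. Unless the distribution $Q$ is used explicitly, we condition on their positions and values.

Write $\sigma_v^2=v^T\Sigma v$. If $n/d$ is large and $\epsilon_0$ is small, the Vapnik--Chervonenkis inequality for half-spaces gives w.h.p., for all $v$,
\[
\sigma_v/2\le\hat\sigma(v)\le\sigma_v,\qquad |\med_i\ip v{X_i}-\ip v\mu|\le\sigma_v .
\]
So the first step does not reject when $\mu=0$, and it rejects when $\Delta>3$ (take $v=\Sigma^{-1}\mu$). This settles the case $\epsilon>\log^{-2}n$.

In the other case, $\Sigma$ is an admissible choice of $\hat\Sigma$, and every admissible choice lies between $\Sigma/4$ and $4\Sigma$. After standardization we may thus assume
\[
\Sigma\preceq I,\qquad \Delta/4\le|\mu|\le3 .
\]
The truncation w.h.p.\ affects no clean point, so we regard it as acting on the outliers only. Also $m\asymp n/\log n$. A given group consists entirely of outliers with probability at most $(k/n)^L\le n^{-2}$, so we may assume that every group has a clean member.

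\begin{lemma}\label{gauss}
Let $x$ consist of at most $k$ i.i.d.\ normal vectors in dimension $p$, with mean of norm at most $3$ and covariance at most $I$. Let $P$ be a fixed projection of rank at most $k$. For large $n$, each vector violates the first bound in (\ref{tame}) with probability at most $n^{-3}$. The second bound in (\ref{tame}) and the bound $\|xP\|^2\le k\log^2n$ each fail with probability at most $n^{-3k}$.
\end{lemma}

\begin{proof}
The bounds on $|x_i|$ and $\|xP\|$ follow from Gaussian concentration. Let $z$ be the centred family. For a unit vector $a$, the variable $a^T\HG(z)a$ is a centred quadratic form in standard normal variables. Its matrix has Frobenius norm at most $\sqrt p$ and operator norm at most $1$. By the Hanson--Wright inequality \citep{RV}, its absolute value exceeds a constant times $\sqrt{pu}+u$ with probability at most $2e^{-u}$. Take $u=4k\log n$ and a $1/4$-net of size $9^k$. A mean $\mu$ adds at most $4\sqrt k\,|z\mu|+9k$ to $\|\HG\|$, and $|z\mu|=O(\sqrt u)$ outside an event of probability $e^{-u}$.
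\end{proof}

By a union bound, deleting all contaminated groups is w.h.p.\ admissible in the basic test. Likewise the outliers w.h.p.\ span a suspect subspace. So all the required choices exist.

\subsection*{The basic test}

Here $\mu$ and $\Sigma$ denote the projected parameters. Let $O$ be the set of retained contaminated groups, let $O_l$ be its part in block $l$, and put $E_i=U_i-\mu$ for $i\in O$.

\begin{lemma}\label{screen}
W.h.p., $\|E\|^2\lesssim p+k$ and $\|\HG(E)\|\lesssim\sqrt{k(p+k)}$.
\end{lemma}

\begin{proof}
In each contaminated group fix a clean member $\mu+Z_i$, with residual $R_i=U_i-\mu-Z_i$. Then $R_i=F_i-(1-1/L)Z_i$, where the $F_i$ depend only on the other members and are independent of the $Z_i$. Let $P$ project on the span of all the $F_i$. By Lemma \ref{gauss}, w.h.p.\ $Z$ is tame and $\|ZP\|^2\lesssim k$.

Now restrict all these families to $O$. There $R$ is tame by construction, so $\|E\|$ and $\|F\|$ are at most $\|R\|+\|Z\|\lesssim\sqrt{p+k}$. Expanding $E=R+Z$ gives
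\[
\|\HG(E)\|\le\|\HG(R)\|+\|\HG(Z)\|+4\|FZ^T\|,
\]
and $\|FZ^T\|\le\|F\|\,\|ZP\|\lesssim\sqrt{k(p+k)}$.
\end{proof}

Condition on all residuals and all members of contaminated groups. This fixes the blocks and $E$, while the clean $U_i$ remain i.i.d.\ $N(\mu,\Sigma/L)$. Hence
\[
\bar U_l=\mu+b_l+g_l,\qquad b_l=\frac1m\sum_{i\in O_l}E_i,
\]
where the $g_l$ are independent centred normal vectors with covariance at most $I/m$. Lemma \ref{screen} gives
\begin{equation}\label{bl}
|b_l|^2\lesssim\epsilon p/n+\epsilon^2,\qquad |\ip{b_1}{b_2}|\lesssim r(p).
\end{equation}
The variance of $\ip{\bar U_1}{\bar U_2}$ is at most $p/m^2+(|\mu+b_1|^2+|\mu+b_2|^2)/m$. By Chebyshev's inequality and (\ref{bl}), w.h.p.
\[
\big|\ip{\bar U_1}{\bar U_2}-|\mu|^2-\ip\mu{b_1+b_2}\big|\le\tfrac12|\mu|^2+\ell\,r(p).
\]
So the basic test accepts w.h.p.\ when $\mu=0$. For any $\mu$, w.h.p.\ acceptance implies
\begin{equation}\label{acc}
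|\mu|^2\lesssim r(p)+\max_{l=1,2}|\ip\mu{b_l}|,
\qquad\mbox{and hence}\qquad |\mu|^2\lesssim r(p)+\epsilon p/n .
\end{equation}
We have $r(d)\le2\rho_M^2$, because $\epsilon^{3/2}\sqrt h\le\epsilon^2$ if $\epsilon\ge h$, and $\sqrt\epsilon\le t_M$ if $\epsilon\le h$. Thus (\ref{acc}) proves the theorem when $t_M=\sqrt h$.

\subsection*{Fixed outliers}

Let $t_F<\sqrt h$, that is, $\omega_F<h^2$. Then $d^{-1/2}\le\epsilon\le h$, so $k\le3d$ and $r(d)\le3\epsilon h$. By (\ref{acc}) we need only consider $|\mu|^2\lesssim\epsilon h$, which includes the null. Then $|\mu+b_l|^2\lesssim\epsilon h$. We keep the above conditioning and analyse $T_1$; the analysis of $T_2$ is the same.

\emph{Clean groups.} Given blocks $2,\ldots,5$, the vectors $(\ip{U_i}{\bar U_l}/\sqrt h)_{l=2}^5$ are i.i.d.\ normal. W.h.p.\ their means $a_l=\ip\mu{\bar U_l}/\sqrt h$ and covariances $c_{ll'}=\bar U_l^T\Sigma\bar U_{l'}/(Lh)$, $l\ne l'$, are $\lesssim\epsilon+d^{-1/2}\lesssim\epsilon$ in absolute value.

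Let $\Psi$ be the product of the four hyperbolic tangents. Let $f(u)$ be its expectation when all these $a_l$ and $c_{ll'}$ are multiplied by $u\in[0,1]$ and the variances are kept. Gaussian interpolation gives $f'=\E\,\mathcal D\Psi$ and $f''=\E\,\mathcal D^2\Psi$, where
\[
\mathcal D=\sum_la_l\partial_l+\sum_{l<l'}c_{ll'}\partial_l\partial_{l'} .
\]
At $u=0$ the coordinates are independent and centred, and every term of $\Psi$ and $\mathcal D\Psi$ has an undifferentiated odd factor. Hence $f(0)=f'(0)=0$ and $|f(1)|\lesssim\epsilon^2$. By Chebyshev's inequality, the clean groups w.h.p.\ contribute $\lesssim\epsilon^2+n^{-1/2}=\epsilon\omega_F$ to $T_1$ in absolute value.

\emph{Contaminated groups.} For $i\in O_1$ write $\ip{U_i}{\bar U_l}/\sqrt h=u_i+e_{il}+z_{il}$, where
\[
u_i=\frac{\ip{E_i}\mu}{\sqrt h},\qquad
e_{il}=\frac{\ip\mu{\mu+b_l}+\ip{E_i}{b_l}}{\sqrt h},\qquad
z_{il}=\frac{\ip{U_i}{g_l}}{\sqrt h}.
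\]
Put $e_i=\max_l|e_{il}|$. Since $\sum_{i\in O_1}\ip{E_i}{b_l}^2\le k\|\HG(E)\|^2/m^2$ for $l\neq1$, we have
\begin{equation}\label{ei}
\frac1m\sum_{i\in O_1}e_i^2\lesssim\epsilon^2 .
\end{equation}
The normal vectors $(z_{il})_{i\in O_1}$ are independent over $l$, and their covariance matrices have norm $\lesssim(d+k)/(mh)\lesssim1$. By the Gaussian Poincar\'e inequality, the contribution of $O_1$ to $T_1$ has variance $\lesssim k/m^2\lesssim1/n$. Its mean is
\[
\frac1m\sum_{i\in O_1}\prod_{l=2}^5\psi_{il}(u_i+e_{il}),\qquad \psi_{il}(u)=\E\tanh(u+z_{il}).
\]
Each $\psi_{il}$ is odd and increasing, with $\min(|u|,1)\lesssim|\psi_{il}(u)|\le\min(|u|,1)$. The lower bound holds because $P(|z_{il}|\le1)\gtrsim1$.

If $|u_i|\le2e_i$, the product is at most $9e_i^2$ in absolute value, and $\min(u_i^4,1)\le4e_i^2$. If $|u_i|>2e_i$, the four factors have the same sign and their product is $\gtrsim\min(u_i^4,1)$.

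Under the null all $u_i$ vanish. By (\ref{ei}), w.h.p.\ $|T_1|\lesssim\epsilon\omega_F$, with a factor that does not depend on $\ell$, so (\ref{four}) does not reject. In general, w.h.p.\ acceptance implies
\[
\frac1m\sum_{i\in O_1}\min(u_i^4,1)\lesssim\epsilon\omega_F .
\]
By H\"older's inequality, the indices with $|u_i|\le1$ then contribute $\lesssim\epsilon\sqrt h\,\omega_F^{1/4}$ to $|\ip\mu{b_1}|$. The other indices number $j\lesssim n\epsilon\omega_F$, and contribute at most $\sqrt j\,\|E\|\,|\mu|/m\lesssim|\mu|\sqrt{\epsilon h\omega_F}$. The same holds for $b_2$. Now (\ref{acc}) yields
\[
|\mu|^2\lesssim r(d)+\epsilon\sqrt h\,\omega_F^{1/4}+\epsilon h\omega_F\lesssim\rho_F^2 ,
\]
as required.

\subsection*{Gross errors}

Let $t_H<\sqrt h$, so that $\epsilon<h$ and $k\le3d$. The fourth part is independent of $V_0$ and $V_1$, so the claim under the null is already proved. The power rests on the next lemma, which is where the i.i.d.\ structure of the outliers matters.

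\begin{lemma}\label{iid}
Let the unit vector $v\perp V_0$ and the number $a>0$ depend only on the first two parts. Then w.h.p.
\[
\alpha(v):=\epsilon\int|\ip yv|\,dQ(y)\lesssim\epsilon a+\sqrt{r(d)}+\frac{h\,|P_{V_1}v|}{a}.
\]
\end{lemma}

\begin{proof}
Let $Y_i=X_i$ for an outlier and $Y_i=0$ otherwise. Put $\Omega=n_1\E\,Y_iY_i^T$ and $A=\Omega+(d\log^4n)I$. The matrices $W_i=A^{-1/2}Y_iY_i^TA^{-1/2}$ of one part satisfy $\|W_i\|\le\log^{-2}n$ and $\|\sum\E W_i^2\|\le\log^{-2}n$. By the matrix Bernstein inequality \citep{Tro}, with probability at least $1-2d\,e^{-c\log^2n}$,
\begin{equation}\label{bern}
-A/2\preceq\sum_iY_iY_i^T-\Omega\preceq A/2 .
\end{equation}
Apply this to the second part. For a unit vector $u\perp V_0$, only unflagged outliers contribute to $\sum\ip{Y_i}u^2$. They are tame, so this sum is $\lesssim d$. Hence $\Omega'=P_{V_0^\perp}\Omega P_{V_0^\perp}$ satisfies $\|\Omega'\|\lesssim d$. Since $\tr\Omega'\lesssim kd$, also $\tr\Omega'^2\lesssim kd^2$.

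From now on, $Y_i$ denotes the vectors of the third part projected on $V_0^\perp$. By (\ref{bern}), w.h.p.\ $\|Y\|^2\lesssim d$. Let $f_i$ be $\ip{Y_i}v$ clipped to $[-a,a]$, and put
\[
w=n_1\E f_iY_i,\qquad S=\sum_{i\ne j}f_if_j\ip{Y_i}{Y_j}.
\]
The $U$-statistic $S$ has mean $(1-1/n_1)|w|^2$ and variance at most $2a^4\tr\Omega'^2+4a^2w^T\Omega'w$. So w.h.p.
\[
|w|^2\lesssim|S|+a^2d\sqrt k .
\]

Split the outliers into the flagged set $B$ and the unflagged set $T$. The pairs within $T$ contribute $\lesssim ka^2\sqrt{kd}$ to $|S|$, by tameness. The rows of $Y_B$ lie in $V_1$, so the mixed pairs contribute at most $2ka^2\|Y_TP_{V_1}\|\,\|Y_B\|\lesssim ka^2\sqrt{kd}$. The pairs within $B$ contribute at most
\[
\|Y\|^2|f_B|^2\le\|Y\|^2|Y_BP_{V_1}v|^2\lesssim d^2|P_{V_1}v|^2 .
\]
As $k\sqrt{kd}+d\sqrt k\lesssim n^2r(d)$, we obtain $|w|\lesssim an\sqrt{r(d)}+d|P_{V_1}v|$. Finally, $|\ip{Y_i}v|\le a\mathbf 1\{Y_i\ne0\}+f_i\ip{Y_i}v/a$, which gives $\alpha(v)\le\epsilon a+|w|/(n_1a)$.
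\end{proof}

Suppose that $|\mu|/\rho_H$ exceeds a large power of $\log n$ and that both basic tests accept. The following steps hold w.h.p. Since $\dim(V_0+V_1)\le2k$, (\ref{acc}) gives
\[
|P_{V_0+V_1}\mu|^2\lesssim\epsilon\omega_H\lesssim r(d).
\]
So the projection of $\mu$ on $V_0^\perp$ has norm at least $|\mu|/2$. Its direction $v$ satisfies $|P_{V_1}v|\lesssim\delta$, where $\delta=\sqrt{\epsilon\omega_H}/|\mu|$. Lemma \ref{iid} with $a=\sqrt{h\delta/\epsilon}$ gives $\alpha(v)^2\lesssim r(d)+\epsilon h\delta$.

In the fourth part, the sum of $|\ip{X_i}v|$ over the outliers is $\lesssim n\alpha(v)$ by Markov's inequality, and $|\ip{X_i-\mu}v|\lesssim1$ for every clean point. Hence $|\ip v{b_l}|\lesssim\alpha(v)+\epsilon$. Now (\ref{acc}) on $V_0^\perp$ yields $|\mu|^2\lesssim r(d)+\epsilon h\delta$, that is,
\[
|\mu|^2\lesssim r(d)+(\epsilon h)^{2/3}(\epsilon\omega_H)^{1/3}\lesssim\rho_H^2 .
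\]
This contradiction completes the proof. \qed

\section{Proof of Theorem \ref{lower}}

We argue along an arbitrary sequence $(d_n,\epsilon_n)$, according to which term of (\ref{rate}) is largest.

For the first term take $\Sigma=I$, no outliers, and $\mu$ uniform on $\{\pm\rho/\sqrt d\}^d$. The $\chi^2$ divergence from the null is at most $\exp\{n^2\rho^4/(2d)\}-1$.

For the second term we have $\epsilon\ge n^{-1/2}$, and we use the following fact.
\begin{itemize}
\item[(S)] If $\epsilon\ge n^{-1/2}$ and $\Delta\le2\epsilon/\ell$, then $N(\mu,\Sigma)$ is within total variation $n^{-2}$ of a distribution $(1-\epsilon/4)N(0,\Sigma)+(\epsilon/4)Q$.
\end{itemize}
Indeed, the densities satisfy $f_\mu\ge(1-\epsilon/8)f_0$ outside a set of $f_0$-probability $n^{-2}$, so it suffices to normalize $\max\{f_\mu,(1-\epsilon/8)f_0\}$. A sample from this mixture w.h.p.\ has at most $\epsilon n/2$ outliers, so (S) serves in both models.

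From now on the third term is the largest. It is at most $\epsilon h$, so $n^{-1/2}\le\epsilon\le h$ and $d\ge\sqrt n$.

\subsection*{A family of contaminated samples}

Put $N=4n$. In model (H), let $P_\lambda$ be the Poisson distribution with mean $\lambda\in(0,1]$. In model (F) only $\lambda=1$ is allowed, and $P_1=\delta_1$. For a measure $\Lambda$ on pairs $(\theta,\lambda)$ with $\theta\in\mathbb R$, define
\[
\mathsf P\Lambda(d\theta,j)=\int P_\lambda(j)\,\Lambda(d\theta,d\lambda),\qquad j\ge1 .
\]
A \emph{design} is a number $\theta^*>\sqrt{d/N}$ together with a finite positive measure $\Lambda$ such that $\int\lambda\,d\Lambda=o(\epsilon)$. Its \emph{signal}, \emph{energy} and \emph{mark measure} are
\[
\varrho^2=\theta^{*2}-d/N,\qquad
\mathcal E=\int(\theta-\theta^*)^2d\Lambda,\qquad
\nu=\delta_{(\theta^*,1)}+\mathsf P\Lambda .
\]
Note that $\|\nu\|\to1$.

The design defines a random sample $\mathcal S$. Draw i.i.d.\ marks $(\theta_i,j_i)$, $i\le N$, from $\nu/\|\nu\|$, and independent $N(0,I_d)$ vectors $Z_0,\ldots,Z_N$. With $\bar Z$ the mean of $Z_1,\ldots,Z_N$, put
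\begin{equation}\label{X}
X_i=Z_i-\bar Z+\theta_iZ_0/\sqrt d .
\end{equation}
Let $\Gamma$ be the almost surely invertible matrix whose columns are the last $d$ of the $X_i$. Draw a Poisson number $N'$ with mean $2n\|\nu\|$; w.h.p.\ $n\le N'\le N-d$. For each $i\le N'$, list the point $\Gamma^{-1}X_i$ exactly $j_i$ times. Then $\mathcal S$ consists of $n$ entries drawn from this list without replacement. An invertible linear map applied to all the $X_i$ does not change $\mathcal S$.

\begin{lemma}\label{real}
If $\mathcal E=o(\varrho^2)$, the distribution of $\mathcal S$ is within total variation $o(1)$ of a mixture of distributions of the model with contamination at most $\epsilon/4$ and $\varrho/2\le\Delta\le2\varrho$.
\end{lemma}

\begin{proof}
Given the marks, the $d$ coordinates in (\ref{X}) are independent and centred. Each has covariance
\begin{equation}\label{cov}
\mathbf 1\{i=i'\}-\frac1N+\frac{\theta_i\theta_{i'}}d=\mathbf 1\{i=i'\}+x_ix_{i'}-y_iy_{i'},
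\end{equation}
where
\[
x_i=\frac{\theta^*\theta_i-d/N}{\varrho\sqrt d},\qquad y_i=\frac{\theta_i-\theta^*}{\varrho\sqrt N}.
\]
For $\theta_i=\theta^*$ we have $x_i=\varrho/\sqrt d$ and $y_i=0$.

We now generate the data in another order. First draw \emph{atoms} $(\theta_a,\lambda_a)$ from a Poisson process with intensity $2n\Lambda$, and $d$ auxiliary marks from $\nu/\|\nu\|$. Form the vectors $x$ and $y$ over all of these. Since $\E|y|^2\le\mathcal E/\varrho^2$, w.h.p.\ $|y|\le1$. Draw $v\sim N(0,I_d)$ and a standard normal matrix $Z$, and place the atoms and auxiliary points at the rows of
\[
xv^T+(I-yy^T)^{1/2}Z .
\]
Let the auxiliary points form $\Gamma$, and put $\mu=\varrho v/\sqrt d$.

Next, draw a Poisson$(2n)$ number of clean points from $N(\mu,I)$, and a $P_{\lambda_a}$ number of copies of each atom. Select $n$ of all these points at random and apply $\Gamma^{-1}$.

The distinct points that occur carry a Poisson process of marks with intensity $2n\nu$. Together with the auxiliary points they have the covariance (\ref{cov}). So, up to events of probability $o(1)$, the result is distributed as $\mathcal S$.

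Now condition on the first stage. After the map $\Gamma^{-1}$, the clean distribution is normal with $\Delta=|\mu|=\varrho(1+o_P(1))$. Also $\sum\lambda_a=o_P(\epsilon n)$. In model (F), this sum is the number of atoms, which are fixed outliers. In model (H), the second stage is a Poisson process. Given that it has at least $n$ points, the selected ones are i.i.d.\ from its normalized intensity, in which the atoms have weight at most $\sum\lambda_a/(2n)$.
\end{proof}

\subsection*{Reduction to one dimension}

Let $z$ and $z'$ be independent standard normal variables. The extra variance $\tau^2$ allowed in the next lemma is what the unknown covariance provides.

\begin{lemma}\label{comp}
Let two designs, indexed by $b=0,1$, have energies $o(h)$ and satisfy $\|\nu_1\|-\|\nu_0\|=o(1/n)$. Let $(\theta^b,j^b)\sim\nu_b/\|\nu_b\|$, let $\tau\to0$, and put $s=\sqrt{1+\tau^2}$. Suppose that $\E\theta^1-s\E\theta^0=o(n^{-1/2})$. Suppose also that, uniformly over $r\in[1/2,2]$, the squared Hellinger distance between the distributions of
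\[
(r\theta^1+z,\ j^1)\qquad\mbox{and}\qquad(r(s\theta^0+\tau z')+z,\ j^0)
\]
is $o(1/n)$. Then the total variation distance between $\mathcal S_0$ and $\mathcal S_1$ tends to zero.
\end{lemma}

\begin{proof}
Put $m_0=\E\theta^0$ and $m_1=sm_0$. The energy bounds give $\operatorname{Var}\theta^b=o(h)$ and $m_b\ge(1-o(1))\sqrt{d/N}$.

\emph{Step 1.} We may replace $\theta_i$ in (\ref{X}) by $\theta_i-\bar\theta+m_b$. To see this, let $\mathbf e=N^{-1/2}\mathbf 1$. Given the marks, each coordinate of (\ref{X}) is the image of a standard normal vector under $A=I-\mathbf e\mathbf e^T+\theta\mathbf e^T/\sqrt d$. If $A'$ is the matrix after the replacement, then
\[
A'^{-1}A-I=\frac{\bar\theta-m_b}{m_b}\Big(\mathbf e-\frac{\theta-\bar\theta\mathbf 1}{\sqrt d}\Big)\mathbf e^T .
\]
Since $\bar\theta-m_b=o_P(N^{-1/2})$ and $|\theta-\bar\theta\mathbf 1|^2=o_P(d)$, this matrix has Frobenius norm $o_P(d^{-1/2})$. The conditional Kullback--Leibler divergence over the $d$ coordinates is therefore $o_P(1)$.

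\emph{Step 2.} Condition on $Z_0$ and put $r=|Z_0|/\sqrt d$, which w.h.p.\ lies in $[1/2,2]$. The components orthogonal to $Z_0$ are independent of the rest and do not depend on the design. The components along $Z_0$ are
\[
(r\theta_i+z_i)-(r\bar\theta+\bar z)+rm_b,
\]
with i.i.d.\ standard normal $z_i$. By the Hellinger condition, in design 1 we may replace $(\theta_i^1,j_i^1)$ by $(s\theta_i^0+\tau z_i',j_i^0)$ at a cost $o(1)$. These components are then distributed as
\[
\sqrt{1+\tau^2r^2}\,(z_i-\bar z)+rs(\theta_i^0-\bar\theta^0+m_0).
\]

\emph{Step 3.} Dividing these components by $\sqrt{1+\tau^2r^2}$ is a linear map, so it does not change $\mathcal S$. It produces design 0, as modified in Step 1, with $r$ replaced by $\kappa(r)=rs/\sqrt{1+\tau^2r^2}$. Now $\kappa(1)=1$, $\kappa'\to1$ uniformly on $[1/2,2]$, and $\sqrt{2d}\,(r-1)$ tends to $N(0,1)$ in total variation. So the total variation distance between $\kappa(r)$ and $r$ tends to zero.
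\end{proof}

\subsection*{Cancelling repeated points}

Put $J=\lceil\log n\rceil$.

\begin{lemma}\label{sig}
In model (H), for each $K\ge1$ there is a signed measure $\sigma_K=\sigma_K^+-\sigma_K^-$ on $(0,1]$ with
\[
\int\lambda\,d|\sigma_K|\le6,\qquad \int\lambda\,d\sigma_K^-\le\frac3K,\qquad
\|\sigma_K^+\|\lesssim K,\qquad\|\sigma_K^-\|\lesssim\frac1K ,
\]
such that the numbers $a_j^\pm=\int P_\lambda(j)\,d\sigma_K^\pm$ satisfy
\[
a_1^+-a_1^-=1,\qquad a_j^+=a_j^-\ \ (2\le j\le J),\qquad \sum_{j>J}(a_j^++a_j^-)\le n^{-3}.
\]
\end{lemma}

\begin{proof}
Let $u=1/(4J^2)$, and let $p$ be a polynomial of degree at most $J$. Markov's inequality $\sup_{[0,1]}|p'|\le2J^2\sup_{[0,1]}|p|$ gives $\sup_{[0,1]}|p|\le2\sup_{[u,1]}|p|$, and then
\[
|p(0)-p(u/K)|\le K^{-1}\sup_{[u,1]}|p| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[u,1]$ with $\|\varsigma\|\le1/K$ and $p(0)=p(u/K)+\int p\,d\varsigma$ for all such $p$. Put $\sigma_K=\lambda^{-1}e^\lambda(\delta_{u/K}+\varsigma)$. The four bounds are immediate. The identities follow by taking $p(\lambda)=\lambda^{j-1}/j!$, and the tail sum is at most $6/J!$.
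\end{proof}

In model (F) we take $K=1$ and $\sigma_1=\delta_1$. The same conclusions then hold, with $\sigma_1^-=0$.

\subsection*{The two designs}

Write $\omega=\omega_M$, and put
\[
\eta=\epsilon/\ell,\qquad t=t_M/\ell,\qquad \zeta=\eta t^4+\eta^2t^3 .
\]
In model (H) let $K=\sqrt h/t_H$. The definitions of $t_H$ and $t_F$ give
\begin{equation}\label{par}
Kt\le\sqrt h/\ell,\qquad t^4\le\omega/\ell^4,\qquad
\mbox{and, in model (H),}\quad t^2/K\le\omega/\ell^2 .
\end{equation}
The factors hidden in $\lesssim$ below do not depend on $\ell$.

Let $\pi$ put mass $8/9$ at $-t$ and mass $1/9$ at $2t$, and let $\check\pi$ be its reflection. The first three moments of $\pi$ are $-2t/3$, $4t^2/3$ and $0$. There are two cases:
\begin{align*}
\text{Case 1 }(\omega\le2\epsilon):&\qquad\chi=\pi-\delta_0;\\
\text{Case 2 }(\omega>2\epsilon):&\qquad\chi=a_1^+(\pi-\delta_0)+a_1^-(\check\pi-\delta_0).
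\end{align*}
In both cases put
\[
\beta=\tfrac23\eta t,\qquad \tau^2=\beta^2+\eta\int x^2d\chi,\qquad \gamma=N(0,\tau^2),\qquad
D=\delta_\beta-\gamma+\eta\,\chi*\gamma .
\]
Then $\tau^2=O(\eta t^2)$. The moments of $D$ of orders $0$, $1$ and $2$ vanish, and for an absolute constant $c$,
\begin{equation}\label{mom}
\int x^3dD=\beta^3-3\beta\tau^2=O(\eta^2t^3),\qquad
\int|x|^id|D|\le\eta(ct)^i\sqrt{i!}\quad(i\ge2).
\end{equation}

In each case we shall choose positive measures $\Xi_0$ and $\Xi_1$ on pairs $(\xi,\lambda)$. With $s=\sqrt{1+\tau^2}$, they define the designs as follows.
\begin{itemize}
\item Design 0 has $\theta_0^*=\sqrt{d/N+\eta^2}$, and $\Lambda_0$ is the image of $\Xi_0$ under $\theta=\theta_0^*+\xi/s$.
\item Design 1 has $\theta_1^*=s\theta_0^*+\beta$, and $\Lambda_1$ is the image of $\Xi_1*\gamma$ under $\theta=s\theta_0^*+\xi$.
\end{itemize}
Convolutions act on the first coordinate. The signals satisfy
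\begin{equation}\label{signal}
\varrho_0^2=\eta^2,\qquad \varrho_1^2\ge2\beta\sqrt{d/N}=\tfrac23\eta t\sqrt h .
\end{equation}
Subtract $s\theta_0^*$ from the first coordinates of $(\theta^1,j^1)$ and $(s\theta^0+\tau z',j^0)$. Their distributions are then the normalized versions of
\[
\tilde\nu_1=\delta_{(\beta,1)}+(\mathsf P\Xi_1)*\gamma,\qquad
\tilde\nu_0=(\delta_{(0,1)}+\mathsf P\Xi_0)*\gamma .
\]

\emph{Case 1: the null imitates the discrepancy.} Fix a smooth even function $g$, equal to $1$ on $[-1,1]$ and vanishing outside $[-2,2]$. Let $G$ have Fourier transform $g(u/\log n)e^{\tau^2u^2/2}$, and put $q=-D*G$. Since $\tau\log n\le1$, we have $\int(1+x^2)|G^{(i)}|\,dx\lesssim1$ for $i\le4$. Expand $G(x-y)$ to third order in $y$ and integrate against $D(dy)$. By (\ref{mom}),
\[
\int(1+x^2)|q(x)|\,dx\lesssim\zeta .
\]
Let $\Xi_1$ and $\Xi_0$ be the positive and negative parts of $\eta\,\chi\otimes\sigma_K+q\otimes\sigma_1$. By Lemma \ref{sig},
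\[
\tilde\nu_1-\tilde\nu_0=(D-D*G*\gamma)\otimes\delta_1,
\]
up to an error whose norm and first absolute moment are $O(n^{-3})$.

The Fourier transform of $G*\gamma$ is $g(u/\log n)$. So the displayed measure has zero mass and zero first moment. Moreover, for the $N(0,r^{-2})$ density $\phi_r$, uniformly over $r\in[1/2,2]$,
\[
\|\phi_r-\phi_r*G*\gamma\|_1=O(n^{-3}).
\]
This follows from $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$, because the transform of this difference vanishes for $|u|\le\log n$ and has Gaussian decay. Since $\|D\|=O(1)$, the mass, mean and Hellinger conditions of Lemma \ref{comp} hold. Finally, by (\ref{par}) and $\omega\le2\epsilon$,
\[
\mathcal E_0\lesssim\eta t^2\|\sigma_K^-\|+\zeta\lesssim\eta^2/\ell .
\]

\emph{Case 2: sampling error conceals the discrepancy.} Put
\[
\Xi_1=\eta\,\big(\pi\otimes\sigma_K^++\check\pi\otimes\sigma_K^-+K\delta_0\otimes\sigma_K^-\big),
\]
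and obtain $\Xi_0$ by moving every $\xi$ to $0$. Then $\mathcal E_0=0$ and $\|\nu_0\|=\|\nu_1\|$. The first moments of $\tilde\nu_0$ and $\tilde\nu_1$ differ by $O(n^{-3})$.

We bound the Hellinger distance separately for each multiplicity $j$. For the standard normal density $\phi$ and a signed measure $B$ with $\iint e^{|xy|}d|B|\,d|B|<\infty$,
\[
\int\frac{(B*\phi)^2}{\phi}=\iint e^{xy}\,dB(x)\,dB(y)=\sum_{i\ge0}\frac1{i!}\Big(\int x^idB\Big)^2 .
\]
Dilation by $r\le2$ changes only the constants below.
\begin{itemize}
\item For $j=1$ the difference of the two measures is $D$, and the smoothed null density is at least $\phi/2$. By (\ref{mom}), the contribution to the $\chi^2$ divergence is $O(\zeta^2)$.
\item For $2\le j\le J$ we may drop the common convolution with $\gamma$, since this can only increase the divergence. The difference is then $\eta a_j^-(\pi+\check\pi-2\delta_0)$, whose mass and first moment vanish, and the null measure is $\eta a_j^-(K+2)\delta_0$. The contribution is $O(\eta a_j^-t^4/K)$. The sum over $j$ is $O(\eta t^4/K^2)$ in model (H), and zero in model (F).
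\item The multiplicities $j>J$ have total mass $O(Kn^{-3})=o(1/n)$, since $K\le\epsilon^{-1/3}$.
\end{itemize}
Since $\omega>2\epsilon$, we have $\omega\le2(n\epsilon^2)^{-1/2}$ in both models, and $\omega\le2(n\epsilon)^{-1/2}$ in model (H). By (\ref{par}), $\zeta\le2\epsilon\omega/\ell^4=o(n^{-1/2})$. In model (H) also $\eta t^4/K^2\le\epsilon\omega^2/\ell^4=o(1/n)$. So the Hellinger condition holds.

\emph{Conclusion.} In both cases $\int\lambda\,d\Xi_b\lesssim\eta$, so we have defined two designs. We have seen that $\mathcal E_0=o(\varrho_0^2)$. By Lemma \ref{sig} and (\ref{par}),
\[
\mathcal E_1\le2\int\xi^2d\Xi_1+(2\beta^2+\tau^2)\|\Xi_1\|\lesssim K\eta t^2\le\eta t\sqrt h/\ell ,
\]
so $\mathcal E_1=o(\varrho_1^2)$ by (\ref{signal}). Both energies are $o(h)$. Lemma \ref{comp} now shows that the total variation distance between $\mathcal S_0$ and $\mathcal S_1$ tends to zero.

Apply Lemma \ref{real} to design 0, and then (S) to its clean observations. This shows that $\mathcal S_0$ is within $o(1)$ of a mixture of null distributions with contamination at most $\epsilon$. By Lemma \ref{real} and (\ref{signal}), $\mathcal S_1$ is within $o(1)$ of a mixture of distributions of the model with
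\[
\Delta^2\ge\frac{\epsilon\sqrt h\,t_M}{6\ell^2}\ge\frac{\rho_M^2}{18\ell^2}.
\]
This proves the theorem. \qed

\end{document}
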